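# Sparse Linear Regression in Input-Sparsity Time via Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized method for sparse linear regression that converges geometrically, yet whose total work on the data matrix is nearly that of reading it once. Gradient methods need a number of passes that grows with both the restricted condition number $\kappa$ and the accuracy. Replacing the data by a low-rank approximation makes a pass cheaper, but it biases the estimate, and its known guarantee requires $\kappa$ to be close to one. We use random projection only to sample from the residual, so no approximation bias arises. If the target is $s$-sparse and the restricted condition number at level $\lceil9\kappa s\rceil$ is at most $\kappa$, our method halves the error $T$ times, down to the noise level, in time
$$\widetilde O\big(\mathrm{nnz}(X)+n+d+\kappa^2s^2+\kappa s^2T\big).$$
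Here $X$ is the $d\times n$ data matrix and $\mathrm{nnz}(X)$ is its number of nonzero entries. The estimate after each halving is $s$-sparse, and under Gaussian noise the error rate of the Lasso is reached within the same time.

## Introduction

This paper concerns the running time of sparse linear regression. We are given a data matrix $X\in\mathbb R^{d\times n}$ and responses $y=X^T\beta_*+\xi$, where $\beta_*$ has at most $s$ nonzero entries and the noise has size $\varepsilon=\|\xi\|_2/\sqrt n$. The task is to estimate $\beta_*$, and $d$ may far exceed $n$. A standard estimator is the Lasso (Tibshirani 1996),
$$\min_{\beta\in\mathbb R^d}\ \frac1{2n}\|y-X^T\beta\|_2^2+\lambda\|\beta\|_1. \tag{1}$$
Proximal gradient methods with a homotopy on $\lambda$ converge geometrically, but each step reads all of $X$.

Zhang, Zhang, Jin, Cai, and He (2016) avoid this by computing a rank-$k$ approximation $\widehat X$ in $O(ndk)$ time, after which a step costs $O((n+d)k)$. Their main result, Theorem 3, gives geometric convergence with $2s$-sparse iterates. Its hypothesis forces $\kappa=1+O(s^{-1/2})$ and requires $\widehat\delta=\|X-\widehat X\|/\sqrt n$ to be small. For normalized data, convergence stops at an error of order $\sqrt s\,(\varepsilon+\widehat\delta\|\beta_*\|_2)$, which does not vanish with the noise.

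We obtain a faster method under a weaker hypothesis. It rests on two observations. First, a bound on the upper restricted eigenvalue leaves each observation with only $O(\kappa s)$ large entries. We sample the large entries according to the residual and the others uniformly. One halving of the error then reads $\widetilde O(\mathrm{nnz}(X)+\kappa^2s^2)$ entries. Second, the coordinates outside the current support need attention only in proportion to the number of true coefficients whose size is comparable to the current error. Each coefficient has such a size during logarithmically many halvings, so the search cost of the entire run is nearly that of one halving.

Our contributions are the following.

- Up to logarithmic factors, neither $\kappa$ nor the number $T$ of halvings multiplies the input size. The amortized cost of a halving is $\widetilde O(\kappa s^2)$. To our knowledge, no earlier bound for general designs has this form.
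- No low-rank structure is needed, and $\kappa$ may be large. The hypothesis of Zhang et al. (2016) is a special case of ours.
- The error floor loses both the factor $\sqrt s$ and the term $\widehat\delta\|\beta_*\|_2$, and the sparsity of the estimates drops from $2s$ to $s$.

## Related Work

We recall the main algorithms for (1), and then the randomized tools on which our method builds.

### Algorithms for Sparse Least Squares

The homotopy method of Xiao and Zhang (2013) and the regularized hard thresholding of Axiotis and Sviridenko (2022) use $\widetilde O(\kappa)$ gradients per halving. The accelerated homotopy of Lin and Xiao (2015) uses $\widetilde O(\sqrt\kappa)$. Conditions at a sparsity level of order $\kappa s$ are usual in this literature. Lin, Mirrokni, and Woodruff (2026) show, under a small-set expansion hypothesis, that efficient sparse least-squares algorithms cannot replace the factor $\kappa$ in their output sparsity by a smaller power. Kelner et al. (2022) treat semi-random designs, and their short-flat decomposition of vectors is related to our splitting of rows.

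The closest precedents are stochastic. Agarwal, Negahban, and Wainwright (2012) and Juditsky, Kulunchakov, and Tsyntseus (2020) restart mirror descent in the $\ell_1$ geometry. For random bounded regressors, the latter need $O(\kappa s\log d)$ steps per halving, each on a $d$-dimensional vector. We borrow their thresholding between stages and their median-type amplification. Sublinear-time decoders such as that of Nakos and Song (2019) require a specially designed matrix.

### Randomized Algorithms for Regression and Matrix Games

Clarkson and Woodruff (2013) solve ordinary least squares in input-sparsity time plus a polynomial in $d$. Sketches for sparse regression (Yang et al. 2015; Pilanci and Wainwright 2016; Mai et al. 2023) shrink $n$ but keep all $d$ features.

From Clarkson, Hazan, and Woodruff (2012) we take $\ell_2$-sampling, quadratic multiplicative weights, and the device of skipping updates at random. Carmon et al. (2019; 2020) added variance reduction and entrywise sampling to that framework. Evaluating gradients at a running average is the anytime online-to-batch conversion (Cutkosky 2019), and our anchored gradients follow Johnson and Zhang (2013).

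Trees of random projections are used for sampling in interior point methods; see, for example, Liu et al. (2025). Hiding a sketch from adaptive queries by evaluating its candidates exactly appears in van den Brand et al. (2020). Theorem 1 below adapts these known ideas. Our new results are Theorems 2 and 3.

## Preliminary and Notation

We write $\mathcal S(v)$ for the support of $v$ and $\mathbf e_j$ for the basis vectors. The operator $\mathcal T_s$ keeps $s$ entries of largest magnitude. The input size is $Z=\mathrm{nnz}(X)+n+d$.

**Definition 1** *(Restricted Eigenvalues).* The numbers $\gamma_\ell(m)$ and $\gamma_u(m)$ are the minimum and maximum of $\|X^Tv\|_2/\sqrt n$ over unit vectors $v$ with $\|v\|_0\le m$.

**Definition 2** *(Robust Null Space Property; Foucart and Rauhut 2013).* The matrix $X$ satisfies $\mathrm{NSP}(s,\rho,\gamma)$, where $0\le\rho<1$ and $\gamma>0$, if for all $v\in\mathbb R^d$ and all $|S|\le s$,
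$$\|v_S\|_2\le\frac{\rho}{\sqrt s}\|v_{S^c}\|_1+\frac{\|X^Tv\|_2}{\gamma\sqrt n}.$$

This is the usual condition for stable recovery by $\ell_1$ minimization, and it is our only assumption on $X$. For comparison, Zhang et al. (2016) assume that some $\gamma_0>0$ satisfies
$$4\sqrt s\Big[(2\gamma_u+\widehat\delta)\widehat\delta+\rho_0\gamma_u^2+\max\big(|\gamma_0-\gamma_u^2|,|\gamma_0-\gamma_\ell^2|\big)\Big]<\gamma_0. \tag{2}$$
In (2), $\gamma_\ell=\gamma_\ell(s)$ and $\gamma_u=\gamma_u(2s)$. The number $\rho_0$ is the largest absolute cosine between $X^Tv$ and $X^Tv'$ over disjointly supported $v,v'$ with $\|v\|_0\le2s$ and $\|v'\|_0\le s$.

We normalize the problem by
$$A=\frac{X^T}{\gamma\sqrt n},\qquad b=\frac y{\gamma\sqrt n},\qquad r_*=b-A\beta_*.$$
Let $A_i$ be the $i$-th row of $A$ and $\nu$ its largest column norm. Definition 2 with $v=\mathbf e_j$ gives $\nu\ge1$.

For an integer $0\le m\le d$, write $A=H+L$, where $H$ keeps $m$ entries of largest magnitude in each row. Put
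$$\tau=\max_{i,j}|L_{ij}|,\qquad K=s\nu^2,\qquad M=(1+s\tau^2)Z+K(K+m). \tag{3}$$
We also use
$$\|v\|_A=\|Av\|_2+\frac{\|v\|_1}{\sqrt s},\qquad \mathrm{tail}(w)=\frac{\|w-\mathcal T_sw\|_1}{\sqrt s}.$$

Time is counted in real arithmetic operations, and uniform, exponential and Gaussian draws have unit cost. The notation $\widetilde O$ hides constants depending only on $\rho$ and factors polylogarithmic in $n,d,K,T$ and $1/p$, where $p\le1/2$ is the failure probability.

## Input-Sparsity Sparse Linear Regression via Random Projection

The method first builds a sampler by random projection. It then repeatedly halves the error by short stochastic runs, which we call trials.

A query to the *ideal sampler* consists of a sparse vector $v\in\mathbb R^{d+1}$ and an integer cap $\Gamma\ge0$. With $u=[A\ \ b]v$, the sampler draws independent counts $P_i\sim\mathrm{Poi}(u_i^2)$. It reports *overflow* if $\sum_iP_i>\Gamma$. Otherwise it lists the triples $(i,P_i,u_i)$ with $P_i>0$. The *charge* of the query is
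$$(1+\|v\|_0)\Big(1+\min\Big\{\sum_iP_i,\ \Gamma\Big\}\Big).$$

The parameters are
$$\alpha=\frac{1-\rho}{1+\rho},\quad\delta=\frac\alpha{120},\quad\mu=\frac{\alpha\delta}{96},\quad\lambda=\frac\mu{\sqrt s},\quad\eta=\frac{\mu^2}{168K}.$$
We have not optimized the constants. Let $N$ be the least positive integer with
$$\frac{1/2+\ln(2d+1)}\eta+8K(1+\ln N)\le\frac58\mu^2N. \tag{4}$$
Then $N=\widetilde O(K)$. Finally, let $\psi(r)=1+r+r^2/2$, which is always positive.

A trial works in units in which the current error is at most one. It takes gradient steps on the current support and visits the other coordinates in only a fraction $q$ of the steps. Terms whose Poisson rate is zero are omitted from all sums.

---

**Algorithm 1** Trial

**Input:** an $s$-sparse $\beta$, a rate $q\in(0,1]$, and either $z=0$ (a *plain* trial) or $z=b-Aa$ (a trial *anchored* at $a$).

Set $W=\mathcal S(\beta)$, $c=A^Tz$, $x_1=w_1=\beta$, and
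$$B=\{x:\mathcal S(x)\subseteq W,\ \|x-\beta\|_2\le1\},\qquad V=\{0\}\cup\{\pm\sqrt{qs}\,\mathbf e_j:j\notin W\}.$$
Let $\omega_1$ be the uniform distribution on $V$.

**For** $k=1,\dots,N$:

1. Query the sampler for counts $P_i$ of $u_k=b-z-Aw_k$, without forming $u_k$. The cap is $32N$ minus the total of all earlier counts $P_i$ in this trial. Abort on overflow.
2. Set $\widehat g_k=\big(c+\sum_iP_iA_i/u_{k,i}\big)_W$. Let $x_{k+1}$ be the Euclidean projection of $x_k+\eta(\widehat g_k-\lambda\,\mathrm{sign}(x_k))$ onto $B$.
3. Draw $\chi_k\sim\mathrm{Bernoulli}(q)$. If $\chi_k=0$, set $\zeta_k=x_k$ and $\ell_k\equiv0$. Otherwise draw independently $v_k\sim\omega_k$, $P'_i\sim\mathrm{Poi}(\tau^2/\nu^2)$ for $i\le n$, and $P''_j\sim\mathrm{Poi}(c_j^2/\nu^2)$ for $j\le d$, and set
$$\widetilde g_k=\sum_i\frac{P_i}{u_{k,i}}H_i+\frac{\nu^2}{\tau^2}\sum_iP'_iu_{k,i}L_i+\nu^2\sum_j\frac{P''_j}{c_j}\mathbf e_j,$$
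$$\zeta_k=x_k+\frac{v_k}q,\qquad\ell_k(0)=\frac\mu{\sqrt q},\qquad\ell_k(v)=\frac{\langle\widetilde g_k,v\rangle}q\quad(v\in V\setminus\{0\}).$$
4. Set $\omega_{k+1}(v)\propto\omega_k(v)\psi(\eta\ell_k(v))$ and $w_{k+1}=\frac1k\sum_{l\le k}\zeta_l$.

**Return:** $w_{N+1}$.

---

The appropriate rate $q$ is unknown, so we double it until an output passes a test. Let $R=\lceil C\ln(2T/p)\rceil$ for a sufficiently large absolute constant $C$. A vector $w$ *passes* if $\mathrm{tail}(w)\le\delta$ and a query with $u=\sqrt R\,(b-Aw)/\delta$ and cap $2R$ does not overflow.

---

**Algorithm 2** Input-Sparsity Sparse Linear Regression

**Input:** $X,y,s,\rho,\gamma,m,\theta_0,T,p$.

Compute $H$ and $L$, build the sampler, and set $\beta_0=a_0=0$.

**For** $t=0,\dots,T-1$, with $\theta_t=2^{-t}\theta_0$:

1. Use $b/\theta_t$ in place of $b$, and set $\beta=\beta_t/\theta_t$ and $a=a_t/\theta_t$. The scaling of $b$ is implicit.
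2. For $q=2^{-\lceil\log_2T\rceil},\dots,\frac12,1$ in this order, run $R$ plain trials. Stop as soon as an output passes, and call it $w$.
3. If none passes, run $R$ trials anchored at $a$ with $q=1$. Let $w$ be an output within $\|\cdot\|_A$-distance $2\delta$ of more than $R/2$ of the outputs. If there is no such output, let $w=\beta$.
4. Set $a_{t+1}=\theta_tw$ and $\beta_{t+1}=\mathcal T_sa_{t+1}$.

**Return:** $\beta_T$.

---

### Main Results

We state the guarantees here and prove them in the supplementary materials. The first says that a single random projection can serve all adaptive queries.

**Theorem 1.** *Consider a procedure that makes at most $J$ adaptive queries to the ideal sampler. After $\widetilde O(Z)$ preprocessing, the sampler can be implemented so that the implemented and ideal runs, suitably coupled, agree on an event $\mathcal E_0$ of probability at least $1-p$. Moreover,*
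$$\mathbb E[\mathbf 1_{\mathcal E_0}\cdot\text{time spent on queries}]=\widetilde O\big(\mathbb E[\text{total charge of the ideal run}]\big).$$
*Here $\widetilde O$ also hides powers of $\log J$.*

We may therefore work with the ideal sampler and count charges as time. The next theorem bounds the sparsity, cost and accuracy of one trial.

**Theorem 2.** *Let $X$ satisfy $\mathrm{NSP}(s,\rho,\gamma)$, and let $\|\beta\|_0\le s$ and $\|\beta-\beta_*\|_2\le1$. Consider the following two cases.*

- **(P)** *The trial is plain, $\|r_*\|_2\le\alpha\mu/2$, and $qs\ge\#\{j:\mu/(2K)<|\beta_{*,j}|\le1\}$.*
- **(A)** *The trial is anchored, $q=1$, $\sqrt s\|A^Tr_*\|_\infty\le\alpha\mu/2$, $\|a\|_0\le s+N$, and $\|A(a-\beta_*)\|_2\le1$.*

*In either case, with probability at least $3/4$ the trial returns $w$ with $\|w-\beta_*\|_A\le\delta$. Every output has at most $s+N$ nonzero entries. Every plain trial, and every trial in case (A), has expected cost $\widetilde O(Ks+qM)$.*

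Our main theorem gives the convergence rate and the total time. Define
$$C_\rho=\frac2{\alpha\mu},\qquad e_*=C_\rho\min\left\{\frac\varepsilon\gamma,\ \frac{\sqrt s\,\|X\xi\|_\infty}{n\gamma^2}\right\}.$$

**Theorem 3.** *Let $X$ satisfy $\mathrm{NSP}(s,\rho,\gamma)$ and fix any $0\le m\le d$. Let $\theta_0>0$ be at least $\|X^T\beta_*\|_2/(\gamma\sqrt n)$, and let $T\ge1$ satisfy $2^{-T}\theta_0\ge e_*$. On an event of probability at least $1-p$, Algorithm 2 satisfies*
$$\|\beta_t\|_0\le s\quad\text{and}\quad\|\beta_t-\beta_*\|_2\le2^{-t}\theta_0\qquad(0\le t\le T).$$
*Conditionally on this event, its expected running time is*
$$\widetilde O\big((1+T')M+KsT\big),\qquad T'=\#\{t<T:\theta_t<C_\rho\varepsilon/\gamma\}.$$

The choice $\theta_0=(\|y\|_2/\sqrt n+\varepsilon)/\gamma$ is always large enough. Until the error bound reaches $C_\rho\varepsilon/\gamma$ we have $T'=0$, so $M$ is paid only once. Without noise, this holds for every $T$.

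**Corollary 4.** *Theorem 3 specializes as follows. In (a)–(c) we take $T'=0$.*

**(a)** *Let $m=\min\{d,\lceil9\kappa s\rceil\}$, and suppose $0<\gamma_u(m)^2\le\kappa\gamma_\ell(m)^2$. Then $\mathrm{NSP}(s,\frac12,\frac23\gamma_\ell(m))$ holds, and the time is*
$$\widetilde O(Z+\kappa^2s^2+\kappa s^2T).$$

**(b)** *Under hypothesis (2), $\mathrm{NSP}(s,\frac12,\frac23\gamma_\ell(s))$ holds. The time is $\widetilde O(Z+s^2T)$, and convergence continues to error $O(\varepsilon/\gamma_\ell(s))$.*

**(c)** *Under $\mathrm{NSP}(s,\rho,\gamma)$ alone, the time is $\widetilde O(Z+K(K+d)+KsT)$. If also $n\ge s\max_{i,j}X_{ij}^2/\gamma^2$, it is $\widetilde O(Z+K^2+KsT)$.*

**(d)** *Let $\xi\sim\mathcal N(0,\sigma^2I)$. In each case above, with probability at least $1-2p$, the same time bound suffices to reach error*
$$O\left(C_\rho\,\frac{\sigma\gamma_u(1)}{\gamma^2}\sqrt{\frac{s\log(4d/p)}n}\right).$$

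## Complexity Study

Our comparison is theoretical; we report no experiments. Table 1 lists the time for $T$ halvings, although the precise hypotheses differ between rows. The two rows marked † are not stated in the cited papers. We obtained them by evaluating their matrix-game bounds at relative accuracy $(\kappa s)^{-1/2}$, once per halving.

**Table 1:** Running times, up to logarithmic factors.

| Method | Time |
|---|---|
| Zhang et al. (2016), for $\kappa\approx1$ and nearly rank-$k$ data | $ndk+(n+d)kT$ |
| Xiao and Zhang (2013); Axiotis and Sviridenko (2022) | $\kappa ZT$ |
| Lin and Xiao (2015) | $\sqrt\kappa\,ZT$ |
| Clarkson, Hazan, and Woodruff (2012)† | $Z+\kappa s(n+d)T$ |
| Carmon et al. (2019)† | $\big(Z+\sqrt{\kappa s(n+d)Z}\big)T$ |
| **Corollary 4(a)** | $Z+\kappa^2s^2+\kappa s^2T$ |

Carmon et al. (2020) replace $n+d$ in the marked rows by measures of row and column sparsity, which can still be of order $d$.

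When $9\kappa s\le d$, the hypothesis of Corollary 4(a) also forces $9\kappa s\le n$, so that $\kappa^2s^2\le nd$. Our time is then at most $\widetilde O(nd+\kappa s^2T)$. For very sparse data with $Z\ll\kappa^2s^2$, the additive terms dominate and gradient methods can be faster.

## Conclusion

We have shown that sparse linear regression can be solved in nearly the time needed to read the data, plus a term that depends polynomially only on the sparsity, the restricted condition number and the number of halvings. Random projection guides the sampling and does not replace the data, so it adds no bias. We leave open whether the term $Kd$ in Corollary 4(c) can be removed under the null space property alone.

## Supplementary Materials

### Proof of Theorem 1

We use the Johnson–Lindenstrauss lemma in the following form (Dasgupta and Gupta 2003). Let $G$ have $r$ rows of independent $\mathcal N(0,1/r)$ entries. For fixed $x$ and $0<\epsilon\le1$, the inequalities
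$$e^{-\epsilon}\|x\|_2^2\le\|Gx\|_2^2\le e^\epsilon\|x\|_2^2$$
fail with probability at most $2e^{-c_0\epsilon^2r}$, where $c_0>0$ is an absolute constant.

**Preprocessing.** Pad $[A\ \ b]$ with zero rows, and place its rows at the leaves of a complete binary tree of depth $h=\lceil\log_2n\rceil$. Identify a node with its set $I$ of leaves. Take $\epsilon=1/(2h+1)$ and $r=\lceil c_0^{-1}\epsilon^{-2}\ln(8nJ/p)\rceil$.

For each node $I$ and each column $x$ of $[A\ \ b]$ with $x_I\ne0$, store $Gx_I$ in a search tree. Each nonzero entry contributes to $h+1$ stored vectors, so this takes $\widetilde O(Z)$ time. For a query $v$, any one value $E_I=\|Gu_I\|_2^2$ or $u_i$ can then be computed in time $\widetilde O(1+\|v\|_0)$.

**Answering a query.** Generate proposals one at a time, at the arrivals in $[0,1]$ of a Poisson process of rate $3E_{\rm root}$. A proposal walks down from the root, choosing each child $I$ with probability proportional to $E_I$. When it reaches a leaf $i$, the probability $\pi_i$ of its path is known. Accept it with probability
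$$\min\Big\{1,\ \frac{u_i^2}{3E_{\rm root}\pi_i}\Big\}.$$
Report overflow at the $(\Gamma+1)$-st acceptance.

Call $G$ *accurate* for the query if $e^{-\epsilon}\|u_I\|_2^2\le E_I\le e^\epsilon\|u_I\|_2^2$ at every node. In that case each branching probability is within a factor $e^{2\epsilon}$ of its exact value. Since $(2h+1)\epsilon=1$,
$$e^{-1}u_i^2\le E_{\rm root}\pi_i\le e\,u_i^2.$$
Hence $u_i^2/(3E_{\rm root}\pi_i)\in[1/9,1]$ at every reachable leaf. By Poisson thinning, the accepted counts of the uncapped process are independent with laws $\mathrm{Poi}(u_i^2)$. So the answer has exactly the ideal law, whichever accurate $G$ was drawn.

By Wald's identity, the expected number of proposals is at most $9\,\mathbb E\min\{\sum_iP_i,\Gamma+1\}$. The expected time is therefore $\widetilde O$ of the expected charge.

**Adaptivity.** Generate the ideal run independently of $G$. For each fixed $G$, the two runs have the same transition laws until the first query for which $G$ is inaccurate. We can therefore couple them to agree until then.

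Let $\mathcal E_0$ be the event that $G$ is accurate for all queries of the ideal run. These queries are independent of $G$. A union bound over $J$ queries and at most $4n$ nodes gives $\Pr(\mathcal E_0)\ge1-p$. Summing the expected times of the queries that precede the first inaccurate one proves the time bound. ∎

### Consequences of the Null Space Property

Put $f(w)=\frac12\|b-Aw\|_2^2$ and $F(w)=f(w)+\lambda\|w\|_1$. The following lemma uses standard null space arguments.

**Lemma 5.** *Assume $\mathrm{NSP}(s,\rho,\gamma)$ and*
$$\min\{\|r_*\|_2,\ \sqrt s\|A^Tr_*\|_\infty\}\le\alpha\mu/2. \tag{5}$$
*For every $w$, with $v=w-\beta_*$:*

1. *$\|\mathcal T_sw-\beta_*\|_2\le4\|v\|_A$.*
2. *$F(w)-F(\beta_*)\ge\frac{\alpha\mu}2\|v\|_A-\frac92\mu^2$.*
3. *If $\mathrm{tail}(w)\le\delta$ and $\|b-Aw\|_2\le2\delta$, then $\|v\|_A\le1/8$.*

*Proof.* Let $S$ index the $s$ largest entries of $v$. Definition 2 gives $\|v_S\|_2\le\|v\|_A$. Also $\|v_{S^c}\|_2^2\le\|v_{S^c}\|_\infty\|v\|_1\le\|v\|_1^2/s$. Thus $\|v\|_2\le2\|v\|_A$. Part 1 follows because $\|\mathcal T_sw-w\|_2\le\|v\|_2$.

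For any $|S|\le s$, Definition 2 gives $(1+\rho)\|v_S\|_1\le\rho\|v\|_1+\sqrt s\|Av\|_2$. Hence
$$\frac{\|v_{S^c}\|_1-\|v_S\|_1}{\sqrt s}\ge\frac{\alpha\|v\|_1}{\sqrt s}-2\|Av\|_2\ge\alpha\|v\|_A-3\|Av\|_2.$$
Apply this with $S=\mathcal S(\beta_*)$ and with $S=\mathcal S(\mathcal T_sw)$. The triangle inequality gives, respectively,
$$(\|w\|_1-\|\beta_*\|_1)/\sqrt s\ge\alpha\|v\|_A-3\|Av\|_2, \tag{6}$$
$$(\|\beta_*\|_1-\|w\|_1)/\sqrt s\ge\alpha\|v\|_A-3\|Av\|_2-2\,\mathrm{tail}(w). \tag{7}$$

By (5), $\langle r_*,Av\rangle\le\frac{\alpha\mu}2\|v\|_A$. Together with (6), this gives
$$F(w)-F(\beta_*)\ge\tfrac12\|Av\|_2^2-3\mu\|Av\|_2+\tfrac{\alpha\mu}2\|v\|_A.$$
The first two terms sum to at least $-\frac92\mu^2$, which proves part 2.

For part 3, adding (6) and (7) gives $\alpha\|v\|_A\le3\|Av\|_2+\delta$. Moreover,
$$\|Av\|_2^2=\langle Av,Aw-b\rangle+\langle Av,r_*\rangle\le2\delta\|Av\|_2+\tfrac{\alpha\mu}2\|v\|_A.$$
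It follows that
$$3\|Av\|_2\le6\delta+3\sqrt{\alpha\mu\|v\|_A/2}\le6\delta+\tfrac\alpha2\|v\|_A+\tfrac94\mu.$$
Therefore $\|v\|_A\le(14\delta+\frac92\mu)/\alpha\le15\delta/\alpha=1/8$. ∎

### Proof of Theorem 2

Each step adds at most one coordinate outside $W$, which gives the sparsity bound. In Steps 1–4 we analyze the trial without its abort rule. We write $\mathbb E_k$ for expectation given everything before step $k$.

**Step 1: a comparison point.** We construct $x^\circ$ such that
$$x^\circ_W\in B,\qquad\|x^\circ_{W^c}\|_1\le\sqrt{qs},\qquad\|b-z-Ax^\circ\|_2\le1,\qquad F(x^\circ)\le F(\beta_*)+\frac{\mu^2}2. \tag{8}$$
In case (A), $x^\circ=\beta_*$ has these properties.

In case (P), obtain $x^\circ$ from $\beta_*$ by deleting the entries outside $W$ of magnitude at most $\mu/(2K)$. Since $\|(\beta_*)_{W^c}\|_2\le1$, at most $qs$ entries survive outside $W$, and their $\ell_1$ norm is at most $\sqrt{qs}$. Also $\|A(x^\circ-\beta_*)\|_2\le\nu s\mu/(2K)\le\mu/2$, so $\|b-Ax^\circ\|_2\le\mu$. As $\|x^\circ\|_1\le\|\beta_*\|_1$, all of (8) follows.

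In both cases $\|c\|_\infty\le2\nu$. Indeed, $c=0$ in case (P), while in case (A)
$$c=A^Tr_*+A^TA(\beta_*-a). \tag{9}$$

**Step 2: moments.** Let $g_k=-\nabla f(w_k)=c+A^Tu_k$. For the analysis, imagine that $\widetilde g_k$ is drawn at every step, independently of $\chi_k$. A Poisson variable has mean and variance equal to its rate. Hence
$$\mathbb E_k\widehat g_k=(g_k)_W,\qquad\mathbb E_k\widetilde g_k=H^Tu_k+L^Tu_k+c=g_k.$$

Each coordinate of $\widehat g_k$ has variance at most $\nu^2$. The three independent sums in $\widetilde g_k$ have coordinate variances at most $\nu^2$, $\nu^2\|u_k\|_2^2$ and $\nu^2$. Also $g_{k,j}^2\le8\nu^2+2\nu^2\|u_k\|_2^2$. So every coordinate of either estimator has second moment at most $10\nu^2(1+\|u_k\|_2^2)$.

Put $\bar g_k=\widehat g_k-\lambda\,\mathrm{sign}(x_k)$. For all $v\in V$ we obtain
$$\mathbb E_k\|\bar g_k\|_2^2\le22K(1+\|u_k\|_2^2),\qquad\mathbb E_k\ell_k(v)^2\le10K(1+\|u_k\|_2^2). \tag{10}$$
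The second bound is independent of $q$, because the factor $1/q$ caused by skipping steps cancels against $\|v\|_1^2\le qs$.

**Step 3: regret.** Let $\phi_k(x)=\langle g_k,x\rangle-\lambda\|x\|_1$. Projection onto $B$ is nonexpansive, so telescoping $\|x_k-x^\circ_W\|_2^2$ gives
$$\sum_k\langle\bar g_k,x^\circ_W-x_k\rangle\le\frac1{2\eta}+\frac\eta2\sum_k\|\bar g_k\|_2^2. \tag{11}$$
By concavity, $\phi_k(x^\circ_W)-\phi_k(x_k)\le\mathbb E_k\langle\bar g_k,x^\circ_W-x_k\rangle$.

For $j\notin W$, let $\omega^\circ$ put mass $|x^\circ_j|/\sqrt{qs}$ on $\mathrm{sign}(x^\circ_j)\sqrt{qs}\,\mathbf e_j$, and let it put the remaining mass on $0$. By (8), this is a probability distribution on $V$.

Since $\psi(r)\psi(-r)=1+r^4/4\ge1$, we have $\ln\psi(r)\ge-\ln\psi(-r)\ge r-r^2/2$ for every real $r$. Put $\Phi=\sum_{v\in V}\prod_k\psi(\eta\ell_k(v))$. It is at least each of its summands, and it equals $|V|\prod_k\langle\omega_k,\psi(\eta\ell_k)\rangle$. Therefore
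$$\sum_k\Big\langle\omega^\circ,\eta\ell_k-\frac{\eta^2}2\ell_k^2\Big\rangle\le\ln\Phi\le\ln(2d+1)+\sum_k\Big\langle\omega_k,\eta\ell_k+\frac{\eta^2}2\ell_k^2\Big\rangle. \tag{12}$$

For every $v\in V$ we have $\mathbb E_k\ell_k(v)=\phi_k(v)+\mu\sqrt q$. The function $\phi_k$ is positively homogeneous and additive over disjoint supports. Hence
$$\phi_k(x^\circ)=\phi_k(x^\circ_W)+\langle\omega^\circ,\phi_k\rangle,\qquad\mathbb E_k\phi_k(\zeta_k)=\phi_k(x_k)+\langle\omega_k,\phi_k\rangle.$$
Taking expectations in (11) and (12) and using (10), we get
$$\mathbb E\sum_k\big(\phi_k(x^\circ)-\phi_k(\zeta_k)\big)\le\frac{1/2+\ln(2d+1)}\eta+21\eta K\sum_k\big(1+\mathbb E\|u_k\|_2^2\big). \tag{13}$$

**Step 4: accuracy.** Let $D_k=\|A(w_k-x^\circ)\|_2^2$. We have $w_{k+1}=w_k+(\zeta_k-w_k)/k$. Expanding both $f(w_{k+1})$ and $f(x^\circ)$ around $w_k$ gives the identity
$$kf(w_{k+1})-(k-1)f(w_k)=f(x^\circ)-\frac{D_k}2+\langle g_k,x^\circ-\zeta_k\rangle+\frac{\|A(\zeta_k-w_k)\|_2^2}{2k}.$$
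Sum over $k$, write $w=w_{N+1}$, and use $N\|w\|_1\le\sum_k\|\zeta_k\|_1$. This yields
$$N\big(F(w)-F(x^\circ)\big)+\frac12\sum_kD_k\le\sum_k\big(\phi_k(x^\circ)-\phi_k(\zeta_k)\big)+\sum_k\frac{\|A(\zeta_k-w_k)\|_2^2}{2k}. \tag{14}$$

We have $\|A(x_k-\beta)\|_2^2\le\nu^2s=K$ and $\mathbb E\|A(\zeta_k-x_k)\|_2^2\le q\cdot\nu^2qs/q^2=K$. Thus $\mathbb E\|A(\zeta_k-\beta)\|_2^2\le4K$. By convexity the same bound holds for $w_k-\beta$. Hence $\mathbb E\|A(\zeta_k-w_k)\|_2^2\le16K$, and the last sum in (14) has expectation at most $8K(1+\ln N)$.

By (8), $\|u_k\|_2^2\le2+2D_k$. The last term of (13) is therefore at most $\frac38\mu^2N+\frac14\sum_k\mathbb ED_k$. Combining (4), (13) and (14) gives
$$\mathbb E\big[F(w)-F(x^\circ)\big]+\frac1{4N}\sum_k\mathbb ED_k\le\mu^2.$$
By (8) and Lemma 5(2),
$$\frac{\alpha\mu}2\,\mathbb E\|w-\beta_*\|_A+\frac1{4N}\sum_k\mathbb ED_k\le6\mu^2.$$

It follows that $\mathbb E\|w-\beta_*\|_A\le12\mu/\alpha=\delta/8$. The expected total of the counts $P_i$ is
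$$\sum_k\mathbb E\|u_k\|_2^2\le(2+48\mu^2)N\le4N.$$
By Markov's inequality, the error exceeds $\delta$ with probability at most $1/8$, and the total count exceeds $32N$ with probability at most $1/8$. Outside these two events the actual trial does not abort and returns an accurate $w$.

**Step 5: cost.** Store the matrix rows and the sparse iterates in search trees. Keep the unnormalized weights in a tree of partial sums with $2d+1$ leaves, built once during preprocessing with all weights equal to one. A trial first sets the weights of the coordinates in $W$ to zero, and it undoes all its changes when it ends.

Drawing $v_k$ costs $\widetilde O(1)$. Since $\psi(0)=1$, a weight update costs $\widetilde O(1+\|\widetilde g_k\|_0)$. Each family $P'$ and $P''$ is generated by drawing its total and then placing the individual samples, using prefix sums for $P''$.

A plain trial has three further costs. None of the following bounds uses hypothesis (P).

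- *Queries and steps on $W$.* Each query has at most $1+s+\sum_k\chi_k$ nonzero coefficients, and the capped counts total at most $32N$. Each returned row requires $s$ lookups for $\widehat g_k$. The expected cost is $\widetilde O(N(s+qN))$.
- *The matrix $H$.* A returned row costs $\widetilde O(m)$ if $\chi_k=1$, and nothing otherwise. The coin $\chi_k$ is independent of the counts of step $k$. The expected cost is $\widetilde O(qNm)$.
- *The matrix $L$.* For a row sampled by $P'$, computing $u_{k,i}$ and adding $L_i$ costs $\widetilde O(1+\mathrm{nnz}(A_i))$. The expected cost is $\widetilde O(qN\tau^2Z/\nu^2)=\widetilde O(qs\tau^2Z)$.

Since $N=\widetilde O(K)$, these sum to $\widetilde O(Ks+qM)$.

In case (A), $u_k=A(a-w_k)$, so each query has at most $2(s+N)$ nonzero coefficients. The same bounds therefore hold with $q=1$. Computing $z$, $c$ and the prefix sums costs $\widetilde O(Z)$.

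It remains to count the samples $P''$. Their expected number is at most $N\|c\|_2^2/\nu^2=\widetilde O(s\|c\|_2^2)$. Each row of $H$ has at most $m$ nonzero entries, so Cauchy–Schwarz gives
$$\|Hv\|_2^2\le m\sum_{i,j}H_{ij}^2v_j^2\le m\nu^2\|v\|_2^2.$$
Also $\|L\|^2\le\|L\|_F^2\le\tau^2Z$, where $\|\cdot\|$ is the spectral norm. By (9),
$$s\|c\|_2^2\le2d+2s\|A\|^2\le2d+4Km+4s\tau^2Z\le4M.$$
This completes the proof. ∎

### Proof of Theorem 3

We first use the ideal sampler, and we maintain the invariant
$$\|\beta_t-\beta_*\|_2\le\theta_t,\qquad\|A(a_t-\beta_*)\|_2\le\theta_t,\qquad\|a_t\|_0\le s+N. \tag{15}$$
It holds at $t=0$, because Definition 2 gives $\|\beta_*\|_2\le\|A\beta_*\|_2\le\theta_0$. The bound $\|\beta_t\|_0\le s$ holds by construction.

Call iteration $t$ *quiet* if $\theta_t\ge C_\rho\varepsilon/\gamma$. Exactly $T'$ iterations are not quiet. Define
$$s_t=\#\{j:\mu\theta_t/(2K)<|\beta_{*,j}|\le\theta_t\},$$
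and let $q_t$ be the least rate in the list of Algorithm 2 with $q_ts\ge s_t$. Then $q_t\le1/T+2s_t/s$. Each index $j\in\mathcal S(\beta_*)$ is counted in at most $\lceil\log_2(2K/\mu)\rceil$ of the numbers $s_t$. Therefore
$$\sum_{t<T}q_t\le1+2\lceil\log_2(2K/\mu)\rceil. \tag{16}$$

**One iteration.** Assume (15), and rescale $b$, $\beta_*$ and $r_*$ by $1/\theta_t$. Since $\theta_t\ge e_*$, condition (5) holds. In a quiet iteration it holds through $\|r_*\|_2$, and otherwise through $\sqrt s\|A^Tr_*\|_\infty$. We distinguish three kinds of failure.

1. *An output with $\|b-Aw\|_2>2\delta$ passes.* Its test count is Poisson with mean above $4R$. By the Chernoff bound, it is at most $2R$ with probability at most $e^{-R/2}$. An iteration has at most $R(\lceil\log_2T\rceil+1)$ tests.

2. *The iteration is quiet, and nothing has passed by the end of rate $q_t$.* Trials at this rate satisfy (P). With probability at least $3/4$, such a trial returns $w$ with $\|w-\beta_*\|_A\le\delta$. Then $\mathrm{tail}(w)\le\delta$ and $\|b-Aw\|_2\le\delta+\mu/2$, so the test count has mean at most $1.1R$. For $R\ge5$, Chebyshev's inequality shows that $w$ passes with probability at least $2/3$. This failure thus has probability at most $2^{-R}$.

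3. *The iteration is not quiet, the anchored trials are run, and at most $R/2$ of them return a vector within $\delta$ of $\beta_*$ in $\|\cdot\|_A$.* These trials satisfy (A). By Hoeffding's inequality, this failure has probability at most $e^{-R/8}$.

Suppose no failure occurs. If an output $w$ passes, Lemma 5(3) gives $\|w-\beta_*\|_A\le1/8$. Otherwise the iteration is not quiet, and more than $R/2$ anchored outputs are accurate. Each of these qualifies for selection, and any qualifying output is within $2\delta$ of one of them. So $\|w-\beta_*\|_A\le3\delta\le1/8$ again.

Lemma 5(1) now gives $\|\mathcal T_sw-\beta_*\|_2\le1/2$. Undoing the scaling proves (15) for $t+1$. For large $C$, a union bound shows that the probability of any failure in the $T$ iterations is at most $p/2$.

**Total time.** For the analysis, stop the ideal run at its first failure. A test has expected cost $\widetilde O(s+qN)$, which is absorbed by the bound for its trial. The same holds for thresholding and rescaling an output.

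A quiet iteration of the stopped run uses only rates $q\le q_t$. By Theorem 2, its expected cost is $\widetilde O(Ks+q_tM)$. Any other iteration has expected cost $\widetilde O(Ks+M)$, including $O(R^2Z)$ for the pairwise distances. By (16), the expected total, including preprocessing, is
$$\widetilde O\big((1+T')M+KsT\big).$$

The stopped run makes $\widetilde O(NT)$ queries. Apply Theorem 1 to it with failure probability $p/2$, and intersect $\mathcal E_0$ with the event that no failure occurs. The intersection has probability at least $1-p\ge1/2$. Conditioning on it increases the bound on the expected time by at most a factor of two. ∎

### Proof of Corollary 4

Write $\bar A=X^T/\sqrt n$. For the null space property in (a) and (b), it suffices to prove
$$\|v_S\|_2\le\frac{\|\bar Av\|_2}{\gamma_\ell}+\frac{\|v\|_1}{3\sqrt s}\qquad(|S|\le s). \tag{17}$$
Indeed, substituting $\|v\|_1\le\sqrt s\|v_S\|_2+\|v_{S^c}\|_1$ into (17) gives $\mathrm{NSP}(s,\frac12,\frac23\gamma_\ell)$.

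We use two facts, valid for $m\ge1$. First, divide the coordinates of $v$, in decreasing order of magnitude, into blocks $S_0,S_1,\dots$ of size $m$, the last possibly smaller. Then $\|v_{S_l}\|_2\le\|v_{S_{l-1}}\|_1/\sqrt m$, so
$$\sum_{l\ge1}\|v_{S_l}\|_2\le\|v\|_1/\sqrt m. \tag{18}$$
Second, applying $A$ to the $m$-sparse unit vector $H_i/\|H_i\|_2$, for a nonzero row $H_i$, shows that $\|H_i\|_2\le\gamma_u(m)/\gamma$. Since $m\max_jL_{ij}^2\le\|H_i\|_2^2$,
$$\tau^2\le\frac{\gamma_u(m)^2}{m\gamma^2},\qquad\nu\le\frac{\gamma_u(m)}\gamma. \tag{19}$$

**(a)** If $m=d$, then (17) is immediate and $\tau=0$. Otherwise (18) gives
$$\gamma_\ell(m)\|v_{S_0}\|_2\le\|\bar Av\|_2+\gamma_u(m)\|v\|_1/\sqrt m.$$
This implies (17), because $\|v_S\|_2\le\|v_{S_0}\|_2$ and $m\ge9\kappa s$. In both cases (19) gives $K\le\frac94\kappa s$, and $s\tau^2\le1/4$. Hence $M=O(Z+\kappa^2s^2)$.

**(b)** Hypothesis (2) implies
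$$\gamma_\ell^2\ge\tfrac34\gamma_0,\qquad\gamma_u^2\le\tfrac54\gamma_0,\qquad\rho_0\gamma_u^2\le\tfrac14\gamma_0.$$
Hence $\rho_0\gamma_u/\gamma_\ell\le1/3$ and $\gamma_u^2/\gamma_\ell^2\le5/3$. Take $m=s$. By (18),
$$\|\bar Av_{S_0}\|_2^2=\langle\bar Av_{S_0},\bar Av\rangle-\sum_{l\ge1}\langle\bar Av_{S_0},\bar Av_{S_l}\rangle\le\|\bar Av_{S_0}\|_2\Big(\|\bar Av\|_2+\frac{\rho_0\gamma_u\|v\|_1}{\sqrt s}\Big).$$
This proves (17). By (19), both $s\tau^2$ and $\nu^2$ are at most $15/4$. So $K=O(s)$ and $M=O(Z+s^2)$.

**(c)** The choice $m=d$ gives $\tau=0$. Under the additional condition, the choice $m=0$ gives $s\tau^2\le1$. Substitute these into (3).

**(d)** By Gaussian tail bounds, with probability at least $1-p$,
$$\varepsilon\le\sigma\Big(1+\sqrt{\frac{2\ln(2/p)}n}\Big),\qquad\sqrt s\,\|A^Tr_*\|_\infty\le\bar e:=\frac\sigma\gamma\sqrt{\frac{2K\ln(4d/p)}n}.$$
Let $T\ge1$ be the largest integer with $2^{-T}\theta_0\ge C_\rho\bar e$. If there is none, return $\beta_0=0$. In either case the final error is at most $2C_\rho\bar e$. This is the stated rate, since $K=s\gamma_u(1)^2/\gamma^2$.

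Finally, $\varepsilon/(\gamma\bar e)\le\sqrt n+1$. Hence $T'=O(\log 2n)$, and the factor $1+T'$ is absorbed in $\widetilde O$. ∎
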